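\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dhat}{\hat{\bm{d}}}
\newcommand{\dstar}{\bm{d}^*}

\begin{document}
\title{Short proofs of uniqueness and accuracy for dictionary learning from random block measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Aghagolzadeh and Radha gave two guarantees for updating a dictionary from independent Gaussian measurements of $N$ image blocks: the update is unique, and it approaches the update computed from the complete image. Their analysis uses the matrix Chernoff inequality and a concentration inequality for block-diagonal matrices. We prove both guarantees from first principles. Uniqueness follows from a dimension count and, for fixed coefficients, holds with probability one above a sharp threshold. Accuracy follows from one variance computation, which also assigns an explicit and asymptotically optimal value to the parameter $\epsilon$ of the original bound. As a supplement, we remove the hypothesis on the smallest eigenvalue of the Hessian and obtain a mean squared error of order $1/N$.
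\end{abstract}

\begin{IEEEkeywords}
Blind compressed sensing, dictionary learning, block-diagonal measurements, sketched least squares.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

Compressed Sensing (CS) recovers a signal from few linear measurements, provided that a dictionary is known in which the signal is sparse. In Blind Compressed Sensing (BCS), the dictionary has to be learned from the same measurements. If all signals share one sensing matrix, the component of the dictionary in the kernel of that matrix is never observed, and structural constraints are needed \cite{GE}. An alternative is to measure each image block with its own random matrix.

Aghagolzadeh and Radha \cite{AR} analyzed this alternative for one dictionary update with fixed sparse coefficients. Their main result is an accuracy bound, which they precede with a uniqueness theorem.

\begin{itemize}
\item {\bf Uniqueness} \cite[Theorem 3]{AR}. With enough blocks, the compressive objective has a single minimizer with high probability. The proof bounds the spectrum of the Hessian by the matrix Chernoff inequality \cite{Tropp}.
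\item {\bf Accuracy} \cite[Theorem 7]{AR}. If the Hessian is bounded below, this minimizer is close in mean square to the minimizer for the complete image. The proof compares the values of the two objectives at the two minimizers, using a concentration inequality for block-diagonal matrices.
\end{itemize}

We show that neither inequality is needed. Uniqueness depends only on the rank of the Hessian, which can be found by counting dimensions. For accuracy, it suffices to examine the gradient of the compressive objective at one deterministic point, the complete-data minimizer. There the gradient is a sum of independent centered vectors, and their variances add. The same variance formula shows that the Hessian is bounded below with probability tending to one. The whole proof of the accuracy theorem consists of Lemma~\ref{lem:variance} and Theorem~\ref{thm:accuracy}, and does not use our other results.

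Section~\ref{sec:review} states the problem and identifies the earlier ideas on which we draw. Section~\ref{sec:math} contains the proofs, and Section~\ref{sec:conclusion} lists two remaining questions.

\subsection{Notation}

We keep the symbols of \cite{AR}. The image has $N$ blocks $x_j\in\R^n$, with coefficient vectors $\alpha_j\in\R^p$ and measurements $y_j=\Phi_jx_j\in\R^m$. A dictionary $D\in\R^{n\times p}$ is identified with the vector $\bm{d}=\vect(D)$ of its stacked columns, so that $\vect(x\alpha^T)=\alpha\otimes x$. We write $A\succeq B$ when $A-B$ is positive semidefinite, $\|\cdot\|_F$ for the Frobenius norm, $e_k$ for the standard basis vectors, and $\one\{\cdot\}$ for an indicator. For a subspace $V\subseteq\R^p$, we set $\codim V=p-\dim V$.

\section{Problem Statement and Prior Art}
\label{sec:review}

\subsection{The dictionary update from compressive measurements}

For a regularization weight $\lambda\geq0$, the compressive and complete-data objectives are
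\begin{align*}
g(\bm{d})&=\frac12\sum_{j=1}^N\|\Phi_j(x_j-D\alpha_j)\|_2^2+\lambda\sum_{j=1}^N\|\alpha_j\|_1,\\
\bar g(\bm{d})&=\frac12\sum_{j=1}^N\|x_j-D\alpha_j\|_2^2+\lambda\sum_{j=1}^N\|\alpha_j\|_1.
\end{align*}
Let $\dhat$ and $\dstar=\vect(D^*)$ be their respective minimizers, of least norm if there are several.

\begin{definition}[BIG measurement \cite{AR}]
The measurements are Block-based Independent Gaussian (BIG) if all entries of $\Phi_1,\dots,\Phi_N$ are independent $\mathcal{N}(0,1/m)$ variables.
\end{definition}

Measurements are BIG throughout. As in the analysis of \cite{AR}, the blocks and coefficients are fixed, and we assume that for some $v,\mu_0>0$,
\begin{equation}
\|\alpha_j\|_2^2\leq v\ \text{ for all } j,\qquad \frac1N\sum_{j=1}^N\alpha_j\alpha_j^T\succeq\mu_0I_p.
\tag{A}\label{eq:A}
\end{equation}
Both conditions come from \cite{AR}, where $v=O(n)$. That paper defines $\mu_0$ through the population matrix $\E\{\alpha_j\alpha_j^T\}$ and treats this matrix as approximately equal to the average in \eqref{eq:A}. We cover the population version as well.

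The uniqueness theorem of \cite{AR} asserts that $g$ has a unique minimizer with high probability when $N\gg n\log n/\mu_0$. The accuracy theorem assumes that the smallest eigenvalue of the Hessian of $g$ is at least $\mu_1$, and asserts that
\begin{equation}
\E\{\|\dhat-\dstar\|_2^2\}\leq\frac{2\epsilon}{\mu_1}\,\bar g(\dstar).
\label{eq:target}
\end{equation}
Here $\mu_1$ is proportional to $N$ and $\epsilon$ is proportional to $1/N$, so that $\dhat-\dstar\to0$.

Three points in these statements have to be made precise.
\begin{itemize}
\item The condition $N\gg n\log n/\mu_0$ is not sufficient for all $m$ and $p$. We determine the range in which it is sufficient, and prove a threshold that is valid in general.
\item In \cite{AR}, $\epsilon$ is the deviation parameter of a tail bound and is not given a value.\footnote{The tail bound concerns a fixed dictionary, but is applied there at the random point $\dhat$. Its failure event is also omitted when expectations are taken. Neither step occurs in our proof.} We give a value and show that its constant cannot be lowered.
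\item Gaussian matrices can be arbitrarily small, so the hypothesis on $\mu_1$ describes an event. Theorem~\ref{thm:accuracy} proves \eqref{eq:target} on that event. Theorem~\ref{thm:unconditional} proves it for large $N$ without the hypothesis.
\end{itemize}

\subsection{Prior art}

Computing $\dhat$ is a sketched least-squares problem. Splitting its error into an inverse Hessian and a sketched residual is the method of Sarl\'os \cite{Sarlos} and Drineas \emph{et al.} \cite{DMMS}, and we borrow it from them. The closest work is that of Srinivasa, Davenport and Romberg \cite{SDR}, who apply this method to block-diagonal Gaussian sketches. They control both factors through suprema of chaos processes and obtain a guarantee with constant probability. Pourkamali-Anaraki, Becker and Hughes \cite{PBH} give second-moment bounds for the Hessian and the linear term in the K-means case, where each $\alpha_j$ is a standard basis vector. Our estimate \eqref{eq:event} extends their Hessian bound to general coefficients. Exact error formulas are known for dense Gaussian sketches (see \cite{EW}), but they use a rotational invariance that block-diagonal matrices lack.

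Our rank criterion, Lemma~\ref{lem:rank}, is a special case of the theorem of Rado \cite{Rado} and Lov\'asz \cite{Lovasz} on generic vectors chosen from subspaces. We include the classical argument in the form needed here. Packing bases into a random sample goes back to Karger \cite{Karger}, and integration by parts is a standard route to inverse Wishart moments \cite{Haff}. The papers \cite{Silva,AR2} address a different uniqueness question, namely the joint identifiability of the dictionary and the coefficients. None of the results cited in this section is used without proof below.

\section{Mathematical Analysis}
\label{sec:math}

The Hessians of $g$ and $\bar g$ are
\[
Q=\sum_{j=1}^N\alpha_j\alpha_j^T\otimes\Phi_j^T\Phi_j,\qquad
\bar Q=\sum_{j=1}^N\alpha_j\alpha_j^T\otimes I_n.
\]
Under \eqref{eq:A}, $\bar Q\succeq N\mu_0I_{np}$. List the rows of all the $\Phi_j$ as $\phi_1^T,\dots,\phi_{Nm}^T$, and let $a_i$ be the coefficient vector of the block measured by row $i$. Then
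\begin{equation}
Q=\sum_{i=1}^{Nm}z_iz_i^T,\qquad z_i=a_i\otimes\phi_i.
\label{eq:rows}
\end{equation}

\subsection{Uniqueness}

The minimizer of $g$ is unique exactly when $\rank Q=np$.

\begin{lemma}
\label{lem:rank}
Suppose that every subspace $V\subseteq\R^p$ satisfies
\begin{equation}
m\cdot\#\{j:\alpha_j\notin V\}\geq n\codim V.
\label{eq:count}
\end{equation}
Then $\rank Q=np$ with probability one.
\end{lemma}

\begin{proof}
Let $Z_S$ denote the span of $\{z_l:l\in S\}$. For $i\notin S$, the subspace $\{\phi\in\R^n:a_i\otimes\phi\in Z_S\}$ is independent of $\phi_i$, and a Gaussian vector almost surely avoids any given proper subspace. Hence, almost surely, for all of the finitely many pairs $i\notin S$,
\[
z_i\in Z_S\quad\Longrightarrow\quad a_i\otimes\R^n\subseteq Z_S.
\]
Let $J$ be the set of $i$ for which $z_i$ has a nonzero coefficient in some linear relation among $z_1,\dots,z_{Nm}$, and let $V$ be the span of $\{a_i:i\in J\}$. Every $i\in J$ satisfies $z_i\in Z_{J\setminus\{i\}}$, so $Z_J=V\otimes\R^n$. Each index outside $J$ occurs in no relation and therefore adds one to the rank. These indices include all $i$ with $a_i\notin V$. Thus
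\[
\rank Q\geq n\dim V+m\cdot\#\{j:\alpha_j\notin V\}\geq np.\qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:uniqueness}
(a) Under \eqref{eq:A}, if $N\geq nv/(m\mu_0)$, then $g$ has a unique minimizer with probability one.

(b) Suppose instead that the $\alpha_j$ are random, independent of each other and of the measurement matrices, with $\|\alpha_j\|_2^2\leq v$ and $\E\{\alpha_j\alpha_j^T\}\succeq\mu_0I_p$. Then $g$ has a unique minimizer with probability at least $1-p\,2^{\lceil n/m\rceil}e^{-N\mu_0/(2v)}$.
\end{theorem}

\begin{proof}
Let $P$ be the orthogonal projection onto $V^\perp$, so that $\Tr P=\codim V$. Then
\begin{equation}
v\,\one\{\alpha_j\notin V\}\geq\|P\alpha_j\|_2^2=\Tr(P\alpha_j\alpha_j^T).
\label{eq:escape}
\end{equation}

(a) Summing over $j$ gives $v\cdot\#\{j:\alpha_j\notin V\}\geq N\mu_0\codim V$, which implies \eqref{eq:count}.

(b) Start with $q=\lceil n/m\rceil$ empty bins, and let $V_l$ denote the current span of bin $l$. Put each $\alpha_j$ in turn into the first bin whose span does not contain it, if there is one. The integer $\Psi=\sum_{l=1}^q2^{q-l}\codim V_l$ starts below $p2^q$. Since the weights halve from one bin to the next, step $j$ lowers $\Psi$ by at least $\frac12\sum_l2^{q-l}\one\{\alpha_j\notin V_l\}$. By \eqref{eq:escape}, the conditional mean of this decrease is at least $\mu_0\Psi/(2v)$. After $N$ steps, therefore,
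\[
\mathbb{P}\{\Psi\neq0\}\leq\E\Psi\leq p2^qe^{-N\mu_0/(2v)}.
\]
If $\Psi=0$, every bin is a basis and so has at least $\codim V$ members outside any subspace $V$. Then \eqref{eq:count} holds, and Lemma~\ref{lem:rank} applies conditionally on the coefficients.
\end{proof}

For $v=O(n)$, part (a) gives uniqueness under the condition $N\gg n\log n/\mu_0$ of \cite{AR} whenever $n/m=O(\log n)$. Part (b) does so if also $\log p=O(\log n)$. This includes every fixed sampling ratio $m/n$ and redundancy $p/n$.

Outside this range the condition of \cite{AR} is insufficient. Let $p$ divide $N$, and let the $\alpha_j$ cycle through $\sqrt n\,e_1,\dots,\sqrt n\,e_p$. Then $v=n$ and $\mu_0=n/p$, and that condition reads $N\gg p\log n$. However, $\rank Q\leq Nm$, so uniqueness requires $N\geq np/m$, which is exactly the threshold in (a). If the $\alpha_j$ are drawn uniformly from these vectors, on the order of $p\log p$ draws are needed just for all of them to appear.

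\subsection{Accuracy}

Put $E_j=\Phi_j^T\Phi_j-I_n$. These matrices are independent and have mean zero. The only other fact we need about them is their variance.

\begin{lemma}
\label{lem:variance}
For every $r\in\R^n$, $\E\|E_jr\|_2^2=\frac{n+1}{m}\|r\|_2^2$. Consequently, $\E\|E_j\|_F^2=\frac{n(n+1)}{m}$.
\end{lemma}

\begin{proof}
By scaling and rotation, take $r=e_1$. Then $E_jr$ is the average of $m$ independent copies of the centered vector $\zeta_1\zeta-e_1$, where $\zeta\sim\mathcal{N}(0,I_n)$. This vector has mean squared norm $\E\{\zeta_1^2\|\zeta\|_2^2\}-1=3+(n-1)-1=n+1$. Summing over $r=e_1,\dots,e_n$ gives the second claim.
\end{proof}

\begin{theorem}
\label{thm:accuracy}
Assume \eqref{eq:A}. For every $N$ and every $\mu_1>0$,
\begin{equation}
\E\Big\{\|\dhat-\dstar\|_2^2\,\one\{\lambda_{\min}(Q)\geq\mu_1\}\Big\}\leq\frac{2\epsilon}{\mu_1}\,\bar g(\dstar),
\qquad \epsilon=\frac{(n+1)v}{m\mu_1}.
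\label{eq:accuracy}
\end{equation}
For $\mu_1=(1-\delta)N\mu_0$ with $0<\delta<1$, the parameter $\epsilon$ is proportional to $1/N$, and
\begin{equation}
\mathbb{P}\{\lambda_{\min}(Q)<\mu_1\}\leq\frac{n(n+1)v^2}{\delta^2m\mu_0^2N}.
\label{eq:event}
\end{equation}
In particular, if the blocks are uniformly bounded and $N\to\infty$ with the other parameters fixed, then $\dhat-\dstar\to0$ in probability.
\end{theorem}

\begin{proof}
Let $r_j=x_j-D^*\alpha_j$. Since $\nabla g(\dhat)=0=\nabla\bar g(\dstar)$,
\begin{equation}
Q(\dhat-\dstar)=\nabla\bar g(\dstar)-\nabla g(\dstar)=\sum_{j=1}^N\alpha_j\otimes E_jr_j=:b.
\label{eq:normal}
\end{equation}
The $r_j$ are deterministic, so the summands are independent and centered. By Lemma~\ref{lem:variance},
\begin{equation}
\E\|b\|_2^2=\frac{n+1}{m}\sum_{j=1}^N\|\alpha_j\|_2^2\|r_j\|_2^2\leq\frac{2(n+1)v}{m}\,\bar g(\dstar).
\label{eq:b}
\end{equation}
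When $\lambda_{\min}(Q)\geq\mu_1$, we have $\|\dhat-\dstar\|_2\leq\|b\|_2/\mu_1$. This proves \eqref{eq:accuracy}.

In the same way, $Q-\bar Q=\sum_j\alpha_j\alpha_j^T\otimes E_j$ gives $\E\|Q-\bar Q\|_F^2\leq Nv^2n(n+1)/m$. If $\lambda_{\min}(Q)<(1-\delta)N\mu_0$, then $\|Q-\bar Q\|_F>\delta N\mu_0$, so Markov's inequality proves \eqref{eq:event}.

Finally, $\bar g(\dstar)\leq\bar g(0)=O(N)$. For each $t>0$, \eqref{eq:accuracy} and \eqref{eq:event} with $\delta=1/2$ therefore give $\mathbb{P}\{\|\dhat-\dstar\|_2>t\}=O(1/N)$.
\end{proof}

This completes the proofs of the two theorems of \cite{AR}. For random coefficients as in Theorem~\ref{thm:uniqueness}(b), Theorem~\ref{thm:accuracy} applies conditionally on the coefficients: by the weak law of large numbers, \eqref{eq:A} holds with $\mu_0/2$ in place of $\mu_0$ with probability tending to one.

The value of $\epsilon$ cannot be reduced by any constant factor. Let $2p$ divide $N$, fix $x\neq0$, and let $(\alpha_j,x_j)$ cycle through the $2p$ pairs $(\sqrt v\,e_k,\pm x)$. Then $\mu_0=v/p$, $\dstar=0$ and $\bar g(\dstar)=N(\|x\|_2^2/2+\lambda\sqrt v)$. As $N\to\infty$, we have $Q/N\to\mu_0I_{np}$ in probability. By \eqref{eq:normal}, \eqref{eq:b} and the central limit theorem, $\sqrt N(\dhat-\dstar)$ converges in law to a Gaussian vector with mean squared norm $(n+1)v\|x\|_2^2/(m\mu_0^2)$. For $\mu_1=(1-\delta)N\mu_0$, Fatou's lemma then shows that the ratio of the left side of \eqref{eq:accuracy} to the right side has lower limit at least
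\[
\frac{(1-\delta)^2\|x\|_2^2}{\|x\|_2^2+2\lambda\sqrt v},
\]
which tends to one as $\delta,\lambda\to0$. In this example $\epsilon=(n+1)p/((1-\delta)mN)$, so the dependence on $n$ and $p$ is unavoidable even when all blocks have the same residual energy.

\subsection{Accuracy without the eigenvalue hypothesis}

This subsection goes beyond the statement in \cite{AR}. To drop the indicator from \eqref{eq:accuracy}, we must control the rare outcomes in which $Q$ is nearly singular.

\begin{lemma}
\label{lem:inverse}
Assume \eqref{eq:A}. If $s\geq1$ is an integer and $N\geq4snpv/(m\mu_0)$, then
\[
\E\{\lambda_{\min}(Q)^{-s}\}\leq np\left(\frac{2}{N\mu_0}\right)^s.
\]
\end{lemma}

\begin{proof}
The vectors $z_i$ in \eqref{eq:rows} are independent centered Gaussians. Their covariances $\Sigma_i=a_ia_i^T\otimes I_n/m$ satisfy $\Sigma_i\preceq(v/m)I_{np}$ and $\sum_i\Sigma_i=\bar Q$. Fix $\tau>0$, and put $G=(Q+\tau I_{np})^{-1}$ and $T_c=\Tr G^c$ for real $c\geq0$. For $c,c'\geq0$,
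\begin{equation}
\sum_iz_i^TG^{c+1}z_i=\Tr(QG^{c+1})\leq T_c,\qquad T_{2c}\leq T_c^2,\qquad T_cT_{c'}\leq np\,T_{c+c'}.
\label{eq:traces}
\end{equation}
The last of these is Chebyshev's sum inequality for the eigenvalues of $G$.

Let $k\in\{1,\dots,s\}$. We apply Gaussian integration by parts, $\E\{z_i^TF(z_i)\}=\E\Tr(\Sigma_iF'(z_i))$, to $F(z_i)=G^kz_i$. This is permitted because $0\preceq G\preceq I_{np}/\tau$, so $F$ and $F'$ grow at most polynomially. The derivative of $G$ with respect to $z_i$ in the direction $w$ is $-G(wz_i^T+z_iw^T)G$. Hence
\[
\E\{z_i^TG^kz_i\}=\E\Tr(\Sigma_iG^k)-\sum_{l=1}^k\E\Big\{(z_i^TG^{k+1-l}z_i)\Tr(\Sigma_iG^l)+z_i^TG^{k+1-l}\Sigma_iG^lz_i\Big\}.
\]
Sum over $i$. By \eqref{eq:traces} and the Cauchy--Schwarz inequality, the two terms in the last braces contribute at most
\[
\frac vm\,T_{k-l}T_l\qquad\text{and}\qquad\frac vm\sqrt{T_{2k-2l+1}T_{2l-1}}\leq\frac vm\,T_{k-l+1/2}T_{l-1/2},
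\]
and each of these is at most $(npv/m)T_k$. Therefore
\[
\E T_{k-1}\geq\left(N\mu_0-\frac{2knpv}{m}\right)\E T_k\geq\frac{N\mu_0}{2}\,\E T_k.
\]
Iterate from $T_0=np$, use $(\lambda_{\min}(Q)+\tau)^{-s}\leq T_s$, and let $\tau\downarrow0$ by monotone convergence.
\end{proof}

\begin{theorem}
\label{thm:unconditional}
Assume \eqref{eq:A}, and let $s=\lceil2\log_2(4np)\rceil$. If $N\geq4snpv/(m\mu_0)$, then
\[
\E\{\|\dhat-\dstar\|_2^2\}\leq\frac{2\epsilon}{N\mu_0}\,\bar g(\dstar),\qquad\epsilon=\frac{32(n+1)v}{m\mu_0N}.
\]
Thus \eqref{eq:target} holds for every $0<\mu_1\leq N\mu_0$, with no hypothesis on $Q$ and with $\epsilon$ independent of $\mu_1$. For uniformly bounded blocks, the mean squared error is $O(1/N)$.
\end{theorem}

\begin{proof}
Each coordinate $b_k$ of $b$ is a centered Gaussian quadratic form. It can therefore be written as $\sum_lc_l(\zeta_l^2-1)$ with independent standard normal $\zeta_l$, and
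\[
\E b_k^4=12\Big(\sum_lc_l^2\Big)^2+48\sum_lc_l^4\leq15\,(\E b_k^2)^2.
\]
The triangle inequality in $L^2$, applied to $\sum_kb_k^2$, gives $(\E\|b\|_2^4)^{1/2}\leq4\,\E\|b\|_2^2$. Since $s\geq4$ and $(np)^{2/s}\leq2$, Lemma~\ref{lem:inverse} and Jensen's inequality give $(\E\{\lambda_{\min}(Q)^{-4}\})^{1/2}\leq8/(N\mu_0)^2$. By \eqref{eq:normal} and the Cauchy--Schwarz inequality,
\[
\E\{\|\dhat-\dstar\|_2^2\}\leq\E\{\lambda_{\min}(Q)^{-2}\|b\|_2^2\}\leq\frac{32}{(N\mu_0)^2}\,\E\|b\|_2^2.
\]
The claim follows from \eqref{eq:b}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The uniqueness guarantee of \cite{AR} reduces to the dimension count \eqref{eq:count}, and the accuracy guarantee reduces to the variance identity \eqref{eq:b}. These arguments also give a sharp uniqueness threshold and an asymptotically optimal $\epsilon$. We leave two questions open.

\begin{itemize}
\item \textit{The mean-square threshold}: Theorem~\ref{thm:unconditional} asks for more blocks than Theorem~\ref{thm:uniqueness}(a), by a factor of order $p\log(4np)$. We do not know whether a constant factor suffices.
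\item \textit{The full iteration}: Here, as in the analysis of \cite{AR}, the coefficients do not depend on the measurement matrices. In the alternating algorithm they are computed from the measurements, and this dependence calls for a separate analysis.
\end{itemize}

\end{document}
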